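# Loose Constants Suffice: Distribution-Free Benign Overfitting at Almost Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimistic rate explains benign overfitting only if its leading constant is exactly one, and this constant can fail for non-Gaussian features. We show that in $\ell_1$ geometry the phenomenon needs neither the sharp constant nor any regularity of the features. We consider linear regression with an arbitrary feature distribution on $[-1,1]^d$ and the $\ell_p$ norm with $p=1+\tau/\log d$, which is within a factor $e^\tau$ of $\ell_1$. With a penalty weak enough to allow a constant fraction of the noise to be fitted, regularized least squares is still consistent at all sample sizes $n<d$ outside a set of vanishing logarithmic density. The same holds for the exact minimum-norm interpolator whenever arbitrary labels can be fitted with a norm of the optimal order. We assume no independence, covariance structure, moment equivalence or small-ball property. The proof bounds the excess risk by the growth rate of the cost of fitting noise, and shows that at most scales, erasing a fraction of the noise saves the same fraction of this cost.

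## 1 Introduction

A predictor can fit noisy labels exactly and still approach the Bayes risk. For minimum-$\ell_2$-norm regression, Bartlett et al. (2020) traced this to the spectrum of the covariance. Koehler et al. (2021) and Zhou et al. (2021) gave an explanation that applies to every norm. For Gaussian features, the optimistic rate

$$\sqrt{L(w)}\le(1+o(1))\Big(\sqrt{\hat L(w)}+\mathcal R_n\Big)\tag{1}$$

holds uniformly over a class of Rademacher complexity $\mathcal R_n$. An interpolator is therefore consistent if it lies in a class with $\mathcal R_n\approx\sigma$, the noise level.

This argument has no room to spare. The distribution-free version of (1), due to Srebro et al. (2010), loses constants and logarithms, so it cannot give consistency. Zhou et al. (2021) ask whether their theory has a counterpart beyond Gaussian data.

Later work extended (1) to other losses and to misspecified labels, and also showed that it can fail for non-Gaussian features (Zhou et al., 2022, 2023; see also Shamir, 2022). For non-Euclidean norms, sharp results are known for Gaussian designs (Wang et al., 2022; Donhauser et al., 2022; Kur and Pathak, 2026). Recent papers reach other designs under tail and structural conditions (Kur and Bizeul, 2026; Barzilai and Shamir, 2026; Adamczak et al., 2026). Analyses based on the order of magnitude of the interpolation norm give an excess risk of order $\sigma^2$ (Wojtaszczyk, 2010; Chinot et al., 2022).

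In this paper, we show that the order of magnitude is enough for consistency, provided that a few sample sizes are set aside. The idea is to study all sample sizes together. When overfitting is harmful, the cost per label of fitting noise grows with $n$. If this cost stays bounded, by any constant, then it cannot grow at many scales. In the terms of (1), a complexity $\mathcal R_n=O(\sigma)$ over a range of sample sizes does the work of $\mathcal R_n=(1+o(1))\sigma$ at a single one.

For Euclidean norms, this reasoning is an exact identity. It is close to the telescoping argument of Liang and Recht (2023), and agrees with the relation between spectral decay and risk found by Mallinar et al. (2022). For other norms there is a correction term. Our main technical result controls this term, for norms close to $\ell_1$ and for every bounded feature distribution. To our knowledge, no earlier benign overfitting theorem for a non-Euclidean norm allows arbitrary dependence among the features.

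## 2 Problem Setting

**Notation.** We write $D=\log d$, and $Ph$ for the integral of $h$ against a measure $P$. The *logarithmic measure* of a set of integers $\mathcal E$ is $\sum_{n\in\mathcal E}1/n$, so $\{1,\dots,d\}$ has logarithmic measure about $D$. All limits are as $d\to\infty$ and are uniform in the data distribution. We write $a\lesssim b$ for inequality up to a constant that depends only on parameters declared fixed.

**Data model.** The data satisfy

$$Y=Xw^*+\xi,\qquad x_i\overset{iid}{\sim}P,\qquad \xi\sim N(0,\sigma^2I_n),\tag{2}$$

where $X$ has rows $x_i$, the noise is independent of $X$, and **$P$ is any distribution on $[-1,1]^d$**. The empirical and population losses are

$$\hat L(w)=\tfrac1n\|Y-Xw\|_2^2,\qquad L(w)=\sigma^2+\mathbb E_{x\sim P}\langle w-w^*,x\rangle^2 .$$

We consider sample sizes of at least $n_0=D^2(1+\|w^*\|_1^2/\sigma^2)$.

**Estimators.** Fix $\tau\in(0,1]$ and let $p=1+\tau/D$, so that $\|w\|_p\le\|w\|_1\le e^\tau\|w\|_p$. For $\theta>0$, define

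$$J_\theta(w;y)=\frac D2\|w\|_p^2+\frac1{2\theta}\|y-Xw\|_2^2,\qquad F_n(y)=\min_wJ_\theta(w;y).$$

The estimator $\hat w_n$ is the minimizer for $y=Y$. Equivalently, it minimizes $\hat L(w)+\theta D\|w\|_p^2/n$. For $\theta=0$, we replace the second term of $J_\theta$ by the constraint $Xw=y$, and $\hat w_n$ is the minimum-norm interpolator.

## 3 Distribution-Free Theory

The $\ell_1$ ball of radius $r$ has Rademacher complexity $O(r\sqrt{D/n})$. Classical arguments therefore prove consistency by taking $\theta\to\infty$, which prevents the noise from being fitted. For fixed $\theta$, the norm of $\hat w_n$ can be of order $\sigma\sqrt{n/D}$, and its training error can be a small fraction of $\sigma^2$.

### 3.1 Main Bound

**Theorem 1.** *Fix $\tau\in(0,1]$ and $\theta>0$. There is a sequence $\delta_d\to0$, depending only on $\tau$ and $\theta$, such that for every $P$, $w^*$ and $\sigma$ in (2),*

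$$\sum_{n_0\le n<d}\frac{\mathbb EL(\hat w_n)-\sigma^2}{n}\le\delta_d\,\sigma^2\log d .$$

*In particular, $\mathbb EL(\hat w_n)\le(1+\sqrt{\delta_d})\sigma^2$ for all $n\in[n_0,d)$ outside a set of logarithmic measure at most $\sqrt{\delta_d}\log d$.*

If the excess risk is plotted against the exponent $\alpha$ in $n=d^\alpha$, the theorem says that the area under the curve tends to zero. The curve may have several peaks, but no feature distribution can make them fill a fixed fraction of the axis.

### 3.2 Limiting Case: Exact Interpolation

For $\theta=0$, the features must be able to interpolate. We use the quotient property of Wojtaszczyk (2010), in the form suited to bounded entries.

**Definition 1.** The points $x_1,\dots,x_n$ have the *quotient property* with constant $Q$ if every $y\in\mathbb R^n$ equals $Xw$ for some $w$ with

$$\|w\|_1\le Q\big(\|y\|_2/\sqrt D+\|y\|_\infty\big).$$

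We denote this event by $\mathcal Q_n$. Note that $\mathcal Q_N\subseteq\mathcal Q_n$ for $n\le N$.

By the Rademacher bound above, interpolating unit noise always requires a norm of order $\sqrt{n/D}$. The definition asks that this order be attained, with any constant.

**Theorem 2.** *Fix $\tau\in(0,1]$ and $Q$, and let $\theta=0$. There is a sequence $\delta_d\to0$, depending only on $\tau$ and $Q$, such that whenever $N\le d$ and $\Pr(\mathcal Q_N)\ge1-1/N$,*

$$\sum_{n_0\le n<N}\frac{\mathbb E\big[(L(\hat w_n)-\sigma^2)\mathbf 1_{\mathcal Q_n}\big]}{n}\le\delta_d\,\sigma^2\log d .$$

### 3.3 Excess Risk as a Growth Rate

From now on we rescale so that $\sigma=1$. Let

$$\psi(t)=\operatorname{sign}(t)\,e^{t^2/2}\int_{|t|}^\infty e^{-r^2/2}dr .$$

Then $|\psi|\le2$. For $\zeta\sim N(0,1)$, Fubini's theorem gives

$$\mathbb E[h(\zeta)-h(0)]=\mathbb E[h'(\zeta)\psi(\zeta)],\qquad \mathbb E|h(\zeta)-h(0)|\le2\,\mathbb E|h'(\zeta)|.\tag{3}$$

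**Proposition 1.** *Let $\theta>0$, $\lambda=\nabla F_n(Y)$, $a_n=\mathbb EF_n(Y)/n$ and $\Delta_n=a_n-\mathbb E[\lambda_n\psi(\xi_n)]$. Then $\Delta_n\le a_n$, and*

$$\mathbb EL(\hat w_{n-1})-1\le2(\theta+8/\tau)\big[(n-1)(a_n-a_{n-1})+\Delta_n\big].$$

After division by $n-1$, the first term telescopes. The term $\Delta_n$ would vanish for a Euclidean norm and pure noise. In general, it is at most a small quantity if erasing the noise from a small fraction $s$ of the labels saves a fraction $s$ of the cost. The next theorem establishes this saving.

**Theorem 3.** *Fix $\tau\in(0,1]$, $\theta,\gamma>0$ and $s\in(0,1/2]$. Let $\tilde\xi$ have i.i.d. entries of law $(1-s)N(0,1)+s\delta_0$, independent of $X$. For every $P$, and all $n\le d$ outside a set of logarithmic measure $o(D)$, there is a random vector $w$, possibly using extra randomness, such that*

$$\mathbb EJ_\theta(w;\tilde\xi)\le(1-s)\,\mathbb EF_n(\xi)+\gamma n,\qquad \mathbb E\|Xw\|_\infty^2=o(n/D).$$

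The full proof is in Appendix C.

*Proof sketch.* We compare both costs with a weighted and localized Gaussian problem, whose value $\Psi(\kappa)$ is bounded and monotone in a resolution parameter $\kappa$. Hence $\Psi$ is nearly constant across most scales. The cost per noisy label is at least $\Psi(\kappa)$ for $\kappa\ll n$. We must show that it is at most $\Psi(\kappa)$ for $\kappa\gg n$.

The usual comparison of smoothed maxima (Chatterjee, 2005) does not apply, because a resolution finer than $n$ allows more parameters than there are samples. However, the optimal mixture of features in the Gaussian problem has a covariance of trace at most one. For most $n$, little of this trace lies in eigenvalues of index near $n$. We preserve this gap by a convex spectral penalty whose Hessian is controlled on $L^\infty$. As a result, the sensitivity of the fit to a label at $x$ is close to a low-complexity function of $x$, and uniform convergence applies to that function. Finally, we average several such fits to match the unknown weights. ∎

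## 4 Applications

### 4.1 Perturbed Features and Ensembles

A small perturbation of any distribution gives the quotient property.

**Corollary 1.** *Fix $\tau,\rho,c\in(0,1]$. Suppose that $x=x'+\rho\,\varsigma\in[-1,1]^d$. Here $x'$ has an arbitrary distribution, and $\varsigma$ is independent of $x'$, with independent uniform signs on a fixed set of at least $d/2$ coordinates and zeros elsewhere. Then Theorem 2 applies with $N=\lfloor d^{1-c}\rfloor$ and $Q=Q(\rho,c)$.*

This also covers arbitrary features padded with equally many independent signs. Nothing prevents the interpolator from using the arbitrary features to fit the noise.

The coordinates of $x$ may also be the outputs of $d$ bounded base predictors on any input space, such as a finite family of decision trees. Theorem 1 then applies to the regularized ensemble, however strongly its members depend on one another.

### 4.2 Two Restrictions

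We sketch two examples that explain the form of the theorems. They are not used in any proof.

**Example 1 (exceptional sample sizes).** Let $P$ be uniform on $M$ points that have the quotient property, and take $n=M$. For small $\theta$, the estimator fits a constant fraction of the noise. A test point repeats a training point with constant probability, so the excess risk is of constant order.

**Example 2 (the case $p=1$).** Let $z$ be a vector of independent signs, and give each input one of two equally likely types. The feature indexed by $(j,k,\pm)$ equals $z_j$ on the first type and $\pm z_k/C$ on the second. The $\ell_1$ cost of a predictor is the larger of its costs on the two types. For large $C$, the second type determines the minimum norm. The slack on the first type then admits minimum-norm interpolators with constant excess risk, although the quotient property holds.

## 5 Discussion

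For norms close to $\ell_1$, benign overfitting is typical for every bounded feature distribution that can fit labels at the optimal order of norm. The covariance and the dependence among the features only affect where the harmful sample sizes lie.

We have not obtained a useful rate for $\delta_d$, and we keep the well-specified model with Gaussian noise. The proof needs $\log d$ to be smaller than $\log^2n$, so it does not reach dictionaries of exponential size. It would also be interesting to know under which conditions exact basis pursuit satisfies Theorem 2.

## References

- R. Adamczak, G. Lecué, Z. Shang, M. Strzelecka (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
- K. Ball, E. Carlen, E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
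- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- D. Barzilai, O. Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- S. Chatterjee (2005). An error bound in the Sudakov–Fernique inequality. Preprint.
- G. Chinot, M. Löffler, S. van de Geer (2022). On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Ann. Statist.*
- K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang (2022). Fast rates for noisy interpolation require rethinking the effect of inductive bias. *ICML*.
- A. Frieze, R. Kannan, S. Vempala (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*.
- F. Koehler, L. Zhou, D. Sutherland, N. Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*.
- G. Kur, P. Bizeul (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.
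- G. Kur, R. Pathak (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
- T. Liang, B. Recht (2023). Interpolating classifiers make few mistakes. *JMLR*.
- A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*
- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran (2022). Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. *NeurIPS*.
- A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- S. Montgomery-Smith (1990). The distribution of Rademacher sums. *Proc. AMS*.
- O. Shamir (2022). The implicit bias of benign overfitting. *COLT*.
- N. Srebro, K. Sridharan, A. Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- G. Wang, K. Donhauser, F. Yang (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*.
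- P. Wojtaszczyk (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*
- L. Zhou, F. Koehler, D. Sutherland, N. Srebro (2021). Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.
- L. Zhou, F. Koehler, P. Sur, D. Sutherland, N. Srebro (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. arXiv:2210.12082.
- L. Zhou, Z. Dai, F. Koehler, N. Srebro (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.

## A Preliminaries

We use symmetrization, contraction (including the vector form of Maurer, 2016), Sudakov minoration, Gaussian concentration and McDiarmid's inequality. We also use three standard facts.

**Gaussian interpolation.** Let $V$ be $C^2$ with bounded first and second derivatives. Let $z^0,z^1$ be independent centered Gaussian vectors with covariances $C_0,C_1$. Then

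$$\mathbb EV(z^1)-\mathbb EV(z^0)=\frac12\int_0^1\mathbb E\big\langle C_1-C_0,\nabla^2V(\sqrt t\,z^1+\sqrt{1-t}\,z^0)\big\rangle dt.\tag{4}$$

**Column selection** (Frieze et al., 2004). Let $S=\sum_u\mu_uv_u\otimes v_u$, with $\mu_u\ge0$ and $\operatorname{tr}S\le1$. For any $k_0\le k$, some $k$ of the vectors $v_u$, repetitions allowed, span a space $U$ such that

$$\operatorname{tr}(P_{U^\perp}S)\le\sum_{i>k_0}\lambda_i(S)+O(k_0/k).\tag{5}$$

**Resolvents.** If $A\succeq I$ and $A'\succeq0$, then $E=A^{-1}-(A+A')^{-1}$ satisfies $0\preceq E\preceq A^{-1}$ and $E\preceq A^{-1}A'A^{-1}$. Hence

$$\|E\|_{\rm op}\le\|A'\|_{\rm op},\qquad\|E\|_{\rm HS}^2\le\operatorname{tr}E\le\min(\operatorname{rank}A',\operatorname{tr}A').\tag{6}$$

**Lemma 1.** *Let $H$ be a positive semidefinite operator on $L^2(\mu)$, with $\mu$ finitely supported, and let $\|H\|_{\infty\to\infty}\le a$ with $a\ge1$. For each integer $j\ge1$ there is a polynomial $q$ such that, for an absolute constant $C$,*

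$$\|q(H)-(I+H)^{-1}\|_{\rm op}\le2e^{-j/\sqrt a},\qquad\|q(H)\|_{\infty\to\infty}\le C^j .$$

*Proof.* The spectrum of $H$ lies in $[0,a]$. With $T_j$ the Chebyshev polynomial, take

$$q(t)=\frac1{1+t}\Big(1-\frac{T_j(1-2t/a)}{T_j(1+2/a)}\Big).$$

The first bound follows from $T_j(1+2/a)\ge e^{j/\sqrt a}/2$. The polynomial $t\mapsto q(at)$ has degree less than $j$ and is bounded by $2$ on $[0,1]$. Its coefficients therefore have absolute sum at most $C^j$, which gives the second bound. ∎

The next lemma concerns a map whose diagonal derivatives lie near a small set. It shows that each output is then nearly linear in the corresponding input.

**Lemma 2.** *Let $g:\mathbb R^r\to\mathbb R^r$ be $C^1$ and $\ell$-Lipschitz, with $g(0)=0$ and $a:=(\partial_ig_i)_i\in[0,c]^r$. Let $\mathcal A\subset[0,c]^r$ be finite, and let $0<t\le1/(2c\ell)$. For $\zeta\sim N(0,I_r)$, write $g_i^0$ for the value of $g_i$ when $\zeta_i$ is set to zero. There is $\bar\alpha(\zeta)\in\operatorname{conv}\mathcal A$ such that*

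$$\mathbb E\|\bar\alpha-a\|_2^2\le\mathbb E\min_{\alpha\in\mathcal A}\|\alpha-a\|_2^2+\varrho,\qquad\sum_i\mathbb E|g_i-g_i^0-\bar\alpha_i\zeta_i|\le2\,\mathbb E\|\bar\alpha-a\|_1+\varrho,$$

*where $\varrho=C_{c,\ell}\big(t\,r\log(2r)+t^{-1}\log(2|\mathcal A|)\big)$.*

*Proof.* Let $v=(\alpha_ig_i)_i$ and $S_\alpha=\sum_i\alpha_i(\zeta_ig_i-a_i)$. The maps $\zeta\mapsto\zeta\mp tv$ are diffeomorphisms, so a change of variables gives

$$\mathbb E\big[\exp(\pm t\langle\zeta,v\rangle-t^2\|v\|_2^2/2)\det(I\mp t\nabla v)\big]=1.$$

We have $\log\det(I\mp t\nabla v)\ge\mp t\operatorname{tr}\nabla v-r(tc\ell)^2$ and $\|v\|_2\le c\ell\|\zeta\|_2$. Therefore $\mathbb E\exp(\pm tS_\alpha-Ct^2(r+\|\zeta\|_2^2))\le1$. By Jensen's inequality,

$$\mathbb E\max_{\alpha}|S_\alpha|\le C\,t\,r+t^{-1}\log(2|\mathcal A|).$$

Let $\bar\alpha$ be the mean of the distribution on $\mathcal A$ proportional to $e^{t\Theta(\alpha)}$, where

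$$\Theta(\alpha)=\sum_i\alpha_i\zeta_ig_i-\tfrac12\|\alpha\|_2^2=\tfrac12\|a\|_2^2-\tfrac12\|\alpha-a\|_2^2+S_\alpha .$$

The mean of $\Theta$ under this distribution is within $t^{-1}\log|\mathcal A|$ of its maximum. This proves the first claim.

Next, $\nabla\bar\alpha=t\operatorname{Cov}(\alpha)(\operatorname{diag}(g)+\operatorname{diag}(\zeta)\nabla g)$, and the diagonal entries of $\operatorname{Cov}(\alpha)$ are at most $c^2$. The absolute sum of the diagonal of a matrix is at most its trace norm, so

$$\sum_i|\zeta_i\partial_i\bar\alpha_i|\le tc^2\|\zeta\|_\infty\big(\|g\|_1+r\ell\|\zeta\|_\infty\big)\le2tc^2\ell r\|\zeta\|_\infty^2 .$$

Apply (3) in the variable $\zeta_i$ to $g_i-\bar\alpha_i\zeta_i$, whose derivative is $a_i-\bar\alpha_i-\zeta_i\partial_i\bar\alpha_i$. Summing over $i$ gives the second claim. ∎

## B Proofs of Proposition 1 and Theorems 1 and 2

For $\theta=0$, write $\bar{\mathbb E}Z=\mathbb E[Z\mathbf 1_{\mathcal Q_N}]$, and define $a_n$ and $\Delta_n$ with $\bar{\mathbb E}$. For $\theta>0$, let $\bar{\mathbb E}=\mathbb E$. The event $\mathcal Q_N$ is symmetric in the sample and independent of the noise.

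In both cases $\sqrt{F_n}$ is a norm, and

$$F_n(y)\lesssim\|y\|_2^2+D\|y\|_\infty^2,\qquad F_n(Xw^*)\le n/D\quad(n\ge n_0).\tag{7}$$

In particular, $a_n\lesssim1$ for $n_0\le n\le d$. The gradient $\lambda$ exists almost surely.

### B.1 Proof of Proposition 1

Let $e=\langle\hat w_{n-1}-w^*,x_n\rangle$, and define the convex function

$$c(t)=F_n(Y_1,\dots,Y_{n-1},\langle w^*,x_n\rangle+t)-F_{n-1}(Y_1,\dots,Y_{n-1}).$$

It is independent of $\xi_n$, and it satisfies $c(e)=0$ and $c'(\xi_n)=\lambda_n$.

The function $\frac D2\|\cdot\|_p^2$ is $\tau$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994), and $\langle v,x_n\rangle^2\le8\|v\|_p^2$. Moving the prediction at $x_n$ by $h$ therefore costs at least $\tau h^2/16$. Minimizing over $h$ gives

$$c(t)\ge\frac{(t-e)^2}{2(\theta+8/\tau)}.\tag{8}$$

By (3),

$$na_n-(n-1)a_{n-1}=\bar{\mathbb E}c(\xi_n)=\bar{\mathbb E}c(0)+\bar{\mathbb E}[\lambda_n\psi(\xi_n)].$$

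Together with (8), this proves the stated bound for $\bar{\mathbb E}e^2$, including when $\theta=0$. By Jensen's inequality the last term above is nonnegative, so $\Delta_n\le a_n$. ∎

### B.2 Proof of Theorems 1 and 2

Let $\bar\Phi$ be the Gaussian tail function. Define an odd map $\rho_s$ by

$$(1-s)\bar\Phi(\rho_s(t))=\min\{\bar\Phi(t),(1-s)/2\}\qquad(t\ge0).$$

Then $\rho_s(\xi)$, applied entrywise, has the law of $\tilde\xi$. For $t>0$ we have $\int_{\rho_s(t)}^t1/\psi\le-\log(1-s)$, with equality if $\rho_s(t)>0$. Hence $\psi_s(t)=(t-\rho_s(t))/s$ is uniformly bounded for $s\le1/2$, and converges pointwise to $\psi$ as $s\to0$.

Given $\gamma_0\in(0,1)$, fix $s$ so that $\mathbb E(\psi_s-\psi)^2(\xi_1)\le\gamma_0^2$. We claim that, outside a set of logarithmic measure $o(D)$,

$$\bar{\mathbb E}F_n(\tilde\xi)\le(1-s)\bar{\mathbb E}F_n(\xi)+O(s\gamma_0n).\tag{9}$$

For $\theta>0$, this is Theorem 3 with $\gamma=s\gamma_0$. For $\theta=0$, apply Theorem 3 with this $\gamma$ and with $\theta'=(s\gamma_0)^2$. Interpolate the residual of $w$ using (7). On $\mathcal Q_n$, this gives

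$$\sqrt{F_n(\tilde\xi)}\le\big(1+O(\sqrt{\theta'})\big)\sqrt{J_{\theta'}(w;\tilde\xi)}+O(\sqrt D)\big(\|Xw\|_\infty+\|\tilde\xi\|_\infty\big).$$

The last term has second moment $o(n)$ once $n\ge D^3$. Also, $\mathbb E\min_wJ_{\theta'}(w;\xi)\le\bar{\mathbb E}F_n(\xi)+o(n)$. This proves (9).

By (7), adding $Xw^*$ to the labels changes each side of (9) by $o(n)$. Convexity gives

$$F_n(Xw^*+\rho_s(\xi))\ge F_n(Y)-s\langle\lambda,\psi_s(\xi)\rangle .$$

By exchangeability and (9), we obtain $\bar{\mathbb E}[\lambda_n\psi_s(\xi_n)]\ge a_n-O(\gamma_0)$.

Since $\sqrt{F_n}$ is a norm, $|\langle\lambda,v\rangle|\le2\sqrt{F_n(Y)F_n(v)}$ for every $v$. Taking $v=(\psi_s-\psi)(\xi)$ and using (7), we may replace $\psi_s$ by $\psi$ at a cost of $O(\gamma_0)$. Thus $\Delta_n\lesssim\gamma_0$ outside the exceptional set, while $\Delta_n\le a_n\lesssim1$ everywhere. Summing Proposition 1,

$$\sum_n\frac{\bar{\mathbb E}\langle\hat w_n-w^*,x_{n+1}\rangle^2}{n}\lesssim1+o(D)+\gamma_0D.$$

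As $\gamma_0$ is arbitrary, Theorem 1 follows.

For Theorem 2, it remains to replace $\mathbf 1_{\mathcal Q_N}$ by $\mathbf 1_{\mathcal Q_n}$. On $\mathcal Q_n$, (7) gives $\mathbb E_\xi\|\hat w_n-w^*\|_1^2\lesssim n/D$. The replacement therefore adds $O(1/(DN))$ to each of at most $N$ terms. ∎

## C Proof of Theorem 3

Fix $\varepsilon\in(0,1)$. In this appendix, implied constants depend only on $\tau,\theta,\varepsilon$. Terms written $o(1)$ may also depend on the other fixed parameters. We assume that $\exp(D^{2/3})\le n\le d$, which excludes a set of logarithmic measure $o(D)$.

### C.1 The Auxiliary Problem

Let $B=4/\sqrt\theta$ and $R=B\sqrt{n/D}$. Define *atoms* $\phi_0=0$ and $\phi_{\pm j}(x)=\pm x(j)$, where $x(j)$ is the $j$th coordinate. For a probability vector $\mu$ on the atoms, let $f_\mu=\sum_u\mu_u\phi_u$, and let $w(\mu)$ be the coefficient vector of $Rf_\mu$. Put

$$\operatorname{Reg}(\mu)=\frac{B^2}2\Big(\sum_{u\ne0}\mu_u^p\Big)^{2/p}+\frac\varepsilon D\operatorname{KL}(\mu\,\|\,\text{uniform}).$$

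Then $\frac D{2n}\|w(\mu)\|_p^2\le\operatorname{Reg}(\mu)$. Conversely, each $w$ with $\|w\|_1\le R$ equals $w(\mu)$ for some $\mu$ with $\operatorname{Reg}(\mu)\le\frac D{2n}\|w\|_p^2+2\varepsilon$.

A *penalty* is a convex $C^2$ function $\Pi\ge0$ on the simplex with $\Pi(\delta_0)=0$. Define

$$V_\Pi(z)=\max_\mu\,\{\langle z,\mu\rangle-\operatorname{Reg}(\mu)-\Pi(\mu)\}.$$

Our vectors $z$ always have $z_0=0$. Comparing the maximizer $\mu$ with $\delta_0$ gives

$$V_\Pi(z)\ge-2\varepsilon,\qquad\Pi(\mu)\le\|z\|_\infty+2\varepsilon.\tag{10}$$

The entropy makes the maximizer unique and interior. By the implicit function theorem, $V_\Pi$ is $C^2$ and $\nabla V_\Pi=\mu$.

In a direction $(a_u\mu_u)_u$, the Hessian of $\operatorname{Reg}+\Pi$ equals $\frac\varepsilon D\langle a,(I+\mathsf B)a\rangle_\mu$ for an operator $\mathsf B\succeq0$ on $L^2(\mu)$. The $\ell_p$ term contributes a nonnegative diagonal operator $\mathsf D$ and a positive semidefinite operator of rank one. The simplex constraint acts as a further term of rank one. Setting

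$$M=\lim_{t\to\infty}(I+\mathsf B+t\,1\otimes1)^{-1},\qquad\chi_{\max}=B^2/\varepsilon,$$

we obtain

$$\frac{B^2}D\,\phi(x)^\top\nabla^2V_\Pi(z)\,\phi(x')=\chi_{\max}\langle\phi(x),M\phi(x')\rangle_\mu.\tag{11}$$

We call the value at $x'=x$ the *response* $\chi(x)$. It lies in $[0,\chi_{\max}]$.

Let $\Gamma=\sqrt n/D^5$. Consider the functions $\sum_{u,v}c_{uv}\phi_u\phi_v$ with $\sum|c_{uv}|\le\Gamma$, clipped to $[0,\chi_{\max}]$, and let $\mathcal C$ be their convex hull. By contraction, for any points $x_1,\dots,x_r$ and independent standard Gaussians $\zeta_i$,

$$\mathbb E\sup_{\chi\in\mathcal C}\frac1{\sqrt r}\sum_i\zeta_i\chi(x_i)\lesssim\Gamma\sqrt D.\tag{12}$$

For an operator $S$ on $L^2(\mu)$, the coefficients of $x\mapsto\langle\phi(x),S\phi(x)\rangle_\mu$ have absolute sum at most

$$\min(\|S\|_{\infty\to\infty},\|S\|_{\rm HS}).\tag{13}$$

### C.2 The Gaussian Value and the Lower Bound

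Let $G$ be an isonormal Gaussian process on $L^2(P)$, independent of everything else. For a weight function $\omega\in L^2(P)$, let $z^\omega_u=B\,G(\omega\phi_u)/\sqrt D$. With $\Pi_\kappa(\mu)=\frac\kappa{2D}Pf_\mu^2$, define

$$\Psi(\kappa)=\max_\omega\big\{P(\omega-\theta\omega^2/2)-\mathbb EV_{\Pi_\kappa}(z^\omega)\big\}.$$

The objective is continuous and strongly concave, so it has a unique maximizer. This maximizer takes values in $[0,1/\theta]$. Indeed, replacing $\omega$ by $\min(|\omega|,1/\theta)$ does not lower the first term. It also decreases the covariance of $z^\omega$, and $V_{\Pi_\kappa}$ is convex. The function $\Psi$ is nondecreasing, with values in $[0,1/(2\theta)+2\varepsilon]$.

**Lemma 3.** *If $1\le\kappa\le ne^{-\sqrt D}$, then $\mathbb EF_n(\xi)/n\ge\Psi(\kappa)-2\varepsilon-o(1)$.*

*Proof.* Let $\hat w$ minimize $J_\theta(\cdot;\xi)$. We first show that $\mathbb E\,P\langle\hat w,\cdot\rangle^2\lesssim1$. Apply (8) with $n+1$ samples and $w^*=0$. Convexity of $c$ gives $|\xi_{n+1}-e|\lesssim|\lambda_{n+1}|$. The vector $\theta\lambda$ is the residual, whose norm is at most $\|\xi\|_2$. The claim follows by exchangeability.

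Let $\omega$ attain $\Psi(\kappa)$, and put $\hat z=\frac Rn\sum_i\omega(x_i)\xi_i\phi(x_i)$. If $\|\xi\|_2^2\le2n$, then $\|\hat w\|_1\le R$, so $\hat w=w(\mu)$ for a vector $\mu$ as in C.1. Use $r^2/(2\theta)\ge tr-\theta t^2/2$ on each residual $r$, with $t=\omega(x_i)\xi_i$. This gives

$$\frac{F_n(\xi)}n\ge\frac1n\sum_i(\omega-\theta\omega^2/2)(x_i)\,\xi_i^2-V_{\Pi_\kappa}(\hat z)-\Pi_\kappa(\mu)-2\varepsilon .$$

The term $\Pi_\kappa(\mu)$ has expectation $O(\kappa/n)$. By (10), the event $\|\xi\|_2^2>2n$ costs only $o(1)$.

By (6), $M$ differs from $(I+\mathsf D)^{-1}$ by an operator with squared Hilbert–Schmidt norm at most $2+\kappa/\varepsilon$. By (13), every response of $V_{\Pi_\kappa}$ therefore belongs to $\mathcal C$. Let $P_n$ be the empirical measure, and apply (4) conditionally on $X$. By (12),

$$|\mathbb EV_{\Pi_\kappa}(\hat z)-\mathbb EV_{\Pi_\kappa}(z^\omega)|\le\mathbb E\sup_{\chi\in\mathcal C}|(P_n-P)(\omega^2\chi)|=o(1).\qquad∎$$

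**Regular sample sizes.** Let $\kappa_j=e^{j\sqrt D}$, and suppose that $\kappa_j\le n<\kappa_{j+1}$. Let $\omega_*$ attain $\Psi_+:=\Psi(\kappa_{j+2})$, and let $\mu_*$ be the random maximizer in $V_{\Pi_{\kappa_{j+2}}}(z^{\omega_*})$. These objects depend on $n$ only through $j$.

The first-order condition for $\omega_*$ reads $\mathbb E\langle z^h,\mu_*\rangle=P(h(1-\theta\omega_*))$ for all $h\in L^2(P)$. Take $h=\omega-\omega_*$ and use the concavity of $t-\theta t^2/2$. We obtain, for every $\omega$,

$$\mathbb E[\langle z^\omega,\mu_*\rangle-\operatorname{Reg}(\mu_*)]\ge P(\omega-\theta\omega^2/2)-\Psi_+.\tag{14}$$

Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues on $L^2(P)$ of the kernel $\langle\phi(x),\phi(x')\rangle_{\mu_*}$. Their sum is at most one. Call $n$ *regular* if

$$\Psi(\kappa_{j+2})-\Psi(\kappa_{j-1})\le D^{-1/4}\qquad\text{and}\qquad\mathbb E\sum_{n/D^{12}<i\le nD}\beta_i\le D^{-1/4}.$$

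Sum these two quantities over $n$ with weights $1/n$. The first sum is $O(\sqrt D)$, by telescoping. The second is $O(\log D)$ for each of the $O(\sqrt D)$ values of $j$. Hence the irregular $n$ have logarithmic measure $O(D^{3/4}\log D)$.

### C.3 A Spectral Penalty

Fix a regular $n$ and a large integer constant $\Lambda$. Set

$$m=\Lambda n,\qquad\kappa=\Lambda^{1/4}n,\qquad\nu=\Lambda^{1/3}n,\qquad k=\lceil n/D^{11}\rceil .$$

Draw a *pool* $x_1,\dots,x_m$ independently from $P$, with empirical measure $P_m$. The training set will be a random subset of the pool. We write $g_i=Rf_\mu(x_i)$.

Let $U\subset L^2(P_m)$ be spanned by $k$ atoms, and let $\phi_u^\perp$ be the projection of $\phi_u$ onto $U^\perp$. Put $\Sigma_\mu=\sum_u\mu_u\phi_u^\perp\otimes\phi_u^\perp$. Define the convex functions

$$\vartheta(t)=\int_0^t\Big(\frac{\nu r}{1+\nu r}\Big)^2dr,\qquad\varpi(t)=\frac1D\int_D^{2D}(|t|-r)_+^2\,dr .$$

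The first satisfies $0\le\vartheta'\le1$ and $\vartheta(t)\le\nu^2t^3$, and $\vartheta(t)\ge t/8$ for $t\ge2/\nu$. The second vanishes on $[-D,D]$ and satisfies $(|t|-2D)_+^2\le\varpi(t)\le t^2$. Our penalty is

$$\Pi_U(\mu)=\frac\kappa{2D}P_mf_\mu^2+\Lambda^{7/6}\operatorname{tr}\vartheta(\Sigma_\mu)+\frac{D^4}n\sum_{i\le m}\varpi(g_i).$$

Its first term gives

$$\|g\|_2^2/m\lesssim\Lambda^{-1/4}\,\Pi_U(\mu).\tag{15}$$

We first show that this penalty costs little in the Gaussian problem.

**Lemma 4.** *There is a function $Z_1\ge0$ of the pool, with $\mathbb EZ_1\le\Lambda^{-1/6}+o(1)$, such that for every $\omega$ with values in $[0,1/\theta]$,*

$$\max_U\mathbb E_GV_{\Pi_U}(z^\omega)\ge P(\omega-\theta\omega^2/2)-\Psi_+-Z_1-o(1).$$

*Proof.* Let $\mathcal M=\{\mu:Pf_\mu^2\le1/(nD^4)\}$. By (10), $\mathbb E\,Pf_{\mu_*}^2\lesssim D/\kappa_{j+2}$, so $\mu_*\in\mathcal M$ with probability $1-o(1)$. Let $\mu=\mu_*$ on this event, and $\mu=\delta_0$ otherwise. Then $\mu$ satisfies (14) up to $o(1)$.

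Let $V_U'$ denote $V_{\Pi_U}(z^\omega)$ with the maximum restricted to $\mathcal M$. It is a supremum of Gaussian variables with variances $O(1/(nD^5))$. There are at most $(2d+1)^k$ choices of $U$. Gaussian concentration therefore gives

$$\mathbb E_G\max_UV_U'\le\max_U\mathbb E_GV_U'+o(1).$$

This proves the claimed inequality with $Z_1=\mathbb E_G\min_U\Pi_U(\mu)$.

It remains to bound $\mathbb EZ_1$. Since $\mu\in\mathcal M$ is independent of the pool, the first and third terms of $\Pi_U(\mu)$ have expectation $o(1)$.

For the second term, split the kernel of $\mu$ into three parts by the index of the eigenvalue: at most $k_0=\lfloor n/D^{12}\rfloor$, in $(k_0,nD]$, and above $nD$. Evaluate each part on the pool and divide by $m$.

- The first part gives a matrix $S_1\succeq0$ of rank at most $k_0$.
- The second gives a positive semidefinite matrix of expected trace at most $D^{-1/4}$.
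- The third has a diagonal part $S_2$ with $0\preceq S_2\preceq I/m$. Its off-diagonal part has expected squared Frobenius norm at most $\mathbb E\sum_{i>nD}\beta_i^2\le1/(nD)$. The expected trace norm of this part is thus at most $\sqrt{\Lambda/D}$.

So, on $L^2(P_m)$, we have $\sum_u\mu_u\phi_u\otimes\phi_u=S_1+S_2+S_3$ with $\mathbb E\|S_3\|_{\rm tr}=o(1)$. Choose $U$ by (5). Then

$$\operatorname{tr}\Sigma_\mu\le\operatorname{tr}S_2+\|S_3\|_{\rm tr}+O(1/D),\qquad\operatorname{tr}(P_{U^\perp}S_2)\ge\operatorname{tr}S_2-k/m.$$

It follows that $\mathbb E\operatorname{tr}(P_{U^\perp}S_1)=o(1)$. Hence $\Sigma_\mu$ is within $o(1)$ of $P_{U^\perp}S_2P_{U^\perp}$ in expected trace norm. The function $\operatorname{tr}\vartheta$ is 1-Lipschitz in this norm, so

$$\mathbb E\operatorname{tr}\vartheta(\Sigma_\mu)\le m\,\vartheta(1/m)+o(1)\le\Lambda^{-4/3}+o(1).\qquad∎$$

The next lemma is the key step. It shows that the penalty keeps the response close to $\mathcal C$.

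**Lemma 5.** *For every pool, $U$ and $z$, the response of $V_{\Pi_U}$ satisfies, uniformly in $x$,*

$$\chi=\chi^\flat-\chi^\sharp+O(\Lambda^{-1/12})+o(1),$$

*where $\chi^\flat\in\mathcal C$, $0\le\chi^\sharp\le\chi_{\max}$, and $P_m\chi^\sharp\lesssim(1+\|z\|_\infty)(\Lambda^{-7/6}+o(1))$.*

*Proof.* Let $\mathsf R=(I+\nu\Sigma_\mu)^{-1}$, so that $\vartheta'(\Sigma_\mu)=(I-\mathsf R)^2$. The Hessian of $\operatorname{tr}\vartheta(\Sigma_\mu)$ has entries

$$H_{uv}=2\nu\langle\phi_u^\perp,\mathsf R\phi_v^\perp\rangle^2-2\nu\langle\phi_u^\perp,\mathsf R\phi_v^\perp\rangle\langle\phi_u^\perp,\mathsf R^2\phi_v^\perp\rangle .$$

For $l=1,2$, we have

$$\nu\sum_v\mu_v\langle\phi_u^\perp,\mathsf R^l\phi_v^\perp\rangle^2=\langle\phi_u^\perp,\nu\Sigma_\mu\mathsf R^{2l}\phi_u^\perp\rangle\le\tfrac14 .$$

By Cauchy–Schwarz, $\sum_v\mu_v|H_{uv}|\le1$ for every $u$. The spectral term thus contributes to $\mathsf B$ a positive semidefinite operator $\mathsf H$ with $\|\mathsf H\|_{\infty\to\infty}\le\Lambda^{7/6}D/\varepsilon$.

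The first term of $\Pi_U$ contributes $\frac\kappa\varepsilon\mathsf K$, where $\mathsf K=P_m[\phi(x)\otimes\phi(x)]$. Split $L^2(P_m)$ into $U$, the eigenspaces of $\Sigma_\mu$ with eigenvalue above $2/\nu$, and the rest. This splits $\mathsf K=\mathsf K_1+\mathsf K_2+\mathsf K_3$ into positive semidefinite parts with

$$\operatorname{rank}\mathsf K_1\le k,\qquad\operatorname{tr}\mathsf K_2\le8\Lambda^{-7/6}\Pi_U(\mu),\qquad\|\mathsf K_3\|_{\rm op}\le2/\nu .$$

The third term of $\Pi_U$ contributes an operator $\mathsf W\succeq0$ of rank at most $\#\{i:|g_i|>D\}\le\|g\|_2^2/D^2$.

We now build $M$ in four stages.

1. Let $M_0=(I+\mathsf D+\mathsf H)^{-1}$. Apply Lemma 1 to $(I+\mathsf D)^{-1/2}\mathsf H(I+\mathsf D)^{-1/2}$ with degree parameter $\lceil D^{3/5}\rceil$. Then $M_0$ is within $o(1)$, in operator norm, of an operator whose $\infty\to\infty$ norm is $\exp(O(D^{3/5}))=o(\Gamma)$.
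2. Obtain $M_1$ by adding, inside the inverse, $\frac\kappa\varepsilon\mathsf K_1$ and the two terms of rank one. By (6), $\|M_0-M_1\|_{\rm HS}\le\sqrt{k+2}=o(\Gamma)$. By (13), $\chi_{\max}\langle\phi,M_1\phi\rangle_\mu$ is uniformly within $o(1)$ of some $\chi^\flat\in\mathcal C$.
3. Obtain $M_2$ by adding $\frac\kappa\varepsilon\mathsf K_2+\mathsf W$. Put $E=M_1-M_2$ and $\chi^\sharp=\chi_{\max}\langle\phi,E\phi\rangle_\mu$.
4. Obtain $M$ by adding $\frac\kappa\varepsilon\mathsf K_3$. By (6), $\|M_2-M\|_{\rm op}\lesssim\kappa/\nu=\Lambda^{-1/12}$.

Finally, $0\preceq E\preceq M_1\preceq(I+\frac\kappa\varepsilon\mathsf K_1)^{-1}$. Using (6) to bound $\operatorname{tr}E$,

$$\frac{P_m\chi^\sharp}{\chi_{\max}}=\operatorname{tr}(E\mathsf K)\le\frac{\varepsilon k}\kappa+\operatorname{tr}\mathsf K_2+\frac2\nu\Big(\frac\kappa\varepsilon\operatorname{tr}\mathsf K_2+\operatorname{rank}\mathsf W\Big).$$

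The claim follows from (10) and (15). ∎

### C.4 Fitting Noise on a Random Subset

Let $b_i\sim\text{Bernoulli}(1/\Lambda)$ and $\zeta_i\sim N(0,1)$ be independent, for $i\le m$. Put

$$I=\{i:b_i=1\},\qquad y_i=b_i\zeta_i,\qquad P_b=\frac1n\sum_ib_i\delta_{x_i}\le\Lambda P_m .$$

Fix $0<\eta\le1/(\theta+\chi_{\max})$ and $T=\lceil\eta^{-2}\rceil$. Given $\chi_1,\chi_2,\ldots\in\mathcal C$, define

$$\omega_1=0,\qquad\omega_{t+1}=\omega_t+\eta(1-\theta\omega_t-\omega_t\chi_t).\tag{16}$$

These functions take values in $[0,1/\theta]$. Let $\Omega$ be the set of all $\omega_t$, $t\le T$, obtained in this way. Each is a fixed Lipschitz function of at most $T$ members of $\mathcal C$. Define

$$Z_2=\mathbb E_b\sup\big\{|(P_b-P)h|:h\in\{\omega,\omega^2,\omega^2\chi\},\ \omega\in\Omega,\ \chi\in\mathcal C\big\}.$$

Symmetrization, vector contraction and (12) give $\mathbb EZ_2=o(1)$. Since $P_m=\mathbb E_bP_b$, we also have $|(P_m-P)h|\le Z_2$ for these $h$.

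For a function $\alpha$, let $\operatorname{Cost}(\alpha)$ be the minimum over $\mu$ of

$$\operatorname{Reg}(\mu)+\Lambda^{1/36}\Big[\frac1n\sum_{i\in I}\min\{(g_i-\alpha(x_i)\zeta_i)^2,D^3\}+\frac{\|g\|_2^2}m\Big]+\frac{D^3}n\sum_{i\le m}\varpi(g_i).$$

This is the cost of fitting a fraction $\alpha(x_i)$ of each noisy label while staying small on the pool.

**Lemma 6.** *For every pool and $\omega\in\Omega$, there is $\chi'\in\mathcal C$, not depending on $(b,\zeta)$, such that*

$$\mathbb E_{b,\zeta}\operatorname{Cost}(\omega\chi')\le\Psi_++P_m(\omega^2\chi'-\omega+\theta\omega^2/2)+\mathrm{err},$$

*where $\mathrm{err}=O(\Lambda^{-1/36}+Z_1+Z_2)+o(1)$.*

*Proof.* All expectations in this proof are conditional on the pool. Choose $U$ by Lemma 4, and let $V=V_{\Pi_U}$. Put $\hat z=\frac Rn\sum_i\omega(x_i)y_i\phi(x_i)$.

*Step 1: comparison.* Apply (4) to $z^\omega$ and $\hat z$, conditionally on $b$. By (11), the integrand is $(P_b-P)(\omega^2\chi)$, where $\chi$ is the response along the path. The $\ell_\infty$ norm along the path has expectation $O(1)$. Lemma 5, together with $\chi^\sharp\ge0$ and $P_b\le\Lambda P_m$, gives

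$$\mathbb EV(\hat z)\ge\mathbb EV(z^\omega)-Z_2-O(\Lambda^{-1/12})-o(1).$$

From now on, $\mu$, $g$ and $\chi$ refer to the maximizer at $\hat z$. By (11),

$$\frac{\partial g_i}{\partial y_l}=\chi_{\max}\,\omega(x_l)\langle\phi(x_i),M\phi(x_l)\rangle_\mu .$$

Gaussian integration by parts gives $\mathbb E\langle\hat z,\mu\rangle=\mathbb EP_b(\omega^2\chi)$. Hence, by Lemma 4,

$$\mathbb E\operatorname{Reg}(\mu)\le\Psi_++\mathbb EP_b(\omega^2\chi)-P_m(\omega-\theta\omega^2/2)+\mathrm{err}.\tag{17}$$

*Step 2: the fit is nearly linear in each label.* Since $M\preceq(I+\frac\kappa\varepsilon\mathsf K)^{-1}$, the map $y\mapsto g$ is $O(m/\kappa)$-Lipschitz. It vanishes at $y=0$, by the symmetry $u\mapsto-u$. Its diagonal derivatives are $(\omega\chi)(x_i)$.

Let $\mathcal N\subset\mathcal C$ be a $1/D$-net in $L^2(P_m)$. By (12) and Sudakov minoration, we can take $\log|\mathcal N|\lesssim\Gamma^2D^3=n/D^7$. Lemma 5 gives

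$$\mathbb E\min_{\chi'\in\mathcal N}P_b(\chi-\chi')^2\lesssim\Lambda^{-1/6}+o(1).$$

Condition on $b$, and apply Lemma 2 on the coordinates in $I$, with $\mathcal A=\omega\mathcal N$ and $t=D^{-2}$. Then $\varrho=o(n)$, and $\bar\alpha=\omega\bar\chi$ for a random $\bar\chi\in\mathcal C$. Writing $r_i=g_i-g_i^0-\bar\alpha_i\zeta_i$, we obtain

$$\mathbb EP_b|\omega(\chi-\bar\chi)|+\frac1n\mathbb E\sum_{i\in I}|r_i|\lesssim\Lambda^{-1/12}+o(1).$$

Since $|r_i|\lesssim|\zeta_i|$, Hölder's inequality between the first and fourth moments gives $\frac1n\mathbb E\sum_{i\in I}r_i^2\lesssim\Lambda^{-1/18}+o(1)$.

The value $g_i^0$, obtained by setting $y_i=0$, is independent of $b_i$. It equals $g_i$ when $b_i=0$. By (10) and (15),

$$\frac1n\mathbb E\sum_{i\in I}(g_i^0)^2=\frac1{(\Lambda-1)n}\mathbb E\sum_{i\notin I}g_i^2\lesssim\Lambda^{-1/4}.$$

Let $\chi^\circ$ be a nearest point of $\mathcal N$ to $\bar\chi$. Replacing $\bar\chi$ by $\chi^\circ$ adds $o(1)$ to these bounds, because $\mathbb E\|\zeta\|_\infty^2\lesssim D$. Evaluate the objective of $\operatorname{Cost}(\omega\chi^\circ)$ at $\mu$. Its bracket has expectation $O(\Lambda^{-1/18})+o(1)$, and its last term is at most $\Pi_U(\mu)/D$. With (17), this yields

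$$\mathbb E\min_{\chi'\in\mathcal N}\big[\operatorname{Cost}(\omega\chi')-P_m(\omega^2\chi')\big]\le\Psi_+-P_m(\omega-\theta\omega^2/2)+\mathrm{err}.$$

*Step 3: a fixed choice of $\chi'$.* Changing one pair $(b_i,\zeta_i)$ changes $\operatorname{Cost}$ by at most $\Lambda^{1/36}D^3/n$. By McDiarmid's inequality, exchanging the minimum and the expectation costs

$$O\big(\Lambda^{1/36}D^3\sqrt{m\log|\mathcal N|}/n\big)=o(1).\qquad∎$$

### C.5 Conclusion

Run (16), choosing $\chi_t$ by Lemma 6 with $\omega=\omega_t$. All these functions depend only on the pool. Let $\mu_t$ attain $\operatorname{Cost}(\omega_t\chi_t)$. A bar now denotes the average over $t\le T$, and $\bar\alpha=\overline{\omega_t\chi_t}$.

Put $h_t=1-\theta\omega_t-\omega_t\chi_t$, which is $O(1)$. Telescoping the identities $\omega_{t+1}-\omega_t=\eta h_t$ and $\omega_{t+1}^2-\omega_t^2=2\eta\omega_th_t+\eta^2h_t^2$ gives, pointwise,

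$$1-\bar\alpha=\theta\bar\omega+O(\eta),\qquad\overline{\omega_th_t}\ge-O(\eta).$$

Now $\omega_t^2\chi_t-\omega_t+\theta\omega_t^2/2=-\omega_th_t-\theta\omega_t^2/2$, and $\bar\omega^2\le\overline{\omega_t^2}$. Average Lemma 6 over $t$ and over the pool to get

$$\mathbb E\Big[\overline{\operatorname{Cost}(\omega_t\chi_t)}+\frac1{2\theta}P_m(1-\bar\alpha)^2\Big]\le\Psi_++O(\eta+\Lambda^{-1/36})+o(1).\tag{18}$$

The right side is $O(1)$. So, on average over $t$, the bracket in $\operatorname{Cost}$ has expectation $O(\Lambda^{-1/36})$, and $\mathbb E\sum_i\varpi(g_i)\lesssim n/D^3$. For bounded $\alpha$, we can remove the truncation using

$$(g-\alpha\zeta)^2\lesssim\min\{(g-\alpha\zeta)^2,D^3\}+\varpi(g)+\zeta^2\mathbf 1_{|\zeta|>D}.$$

By convexity, the predictions $\bar g$ of $\bar\mu$ then satisfy

$$\mathbb E\Big[\frac1n\sum_{i\in I}(\bar g_i-\bar\alpha(x_i)\zeta_i)^2+\frac{\|\bar g\|_2^2}m\Big]\lesssim\Lambda^{-1/36}+o(1),\qquad\mathbb E\|\bar g\|_\infty^2=o(n/D).\tag{19}$$

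Since $\bar\alpha$ does not depend on $(b,\zeta)$, the sum $\frac1n\sum_{i\in I}(1-\bar\alpha(x_i))^2\zeta_i^2$ has conditional mean $P_m(1-\bar\alpha)^2$. Combining (18), (19) and Cauchy–Schwarz,

$$\mathbb E\Big[\frac D2\|w(\bar\mu)\|_p^2+\frac1{2\theta}\sum_{i\in I}(\zeta_i-\bar g_i)^2\Big]\le n\big(\Psi_++O(\eta+\Lambda^{-1/72})+o(1)\big).\tag{20}$$

Now let $n$ be the sample size in Theorem 3, and put $n'=\lceil(1-s)n+n^{2/3}\rceil$. Outside a set of logarithmic measure $o(D)$, the integer $n'$ is regular and at most $n$. Run the construction above with $n'$ in place of $n$.

Draw $n_1\sim\text{Binomial}(n,1-s)$ independently. With probability $1-o(1)$, we have $n_1\le|I|\le m/2$. On this event, choose $n_1$ indices uniformly from $I$ and $n-n_1$ from its complement, put them in random order, and take $w=w(\bar\mu)$. Otherwise, draw a fresh sample with $n_1$ noisy labels and take $w=0$. Given $n_1$, the selection is independent of the pool and of $\zeta$. The resulting data therefore have exactly the law of $(X,\tilde\xi)$.

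By (19), the noiseless points contribute $O(\Lambda^{-1/36}n)+o(n)$ to the expected objective. The failure event contributes $o(n)$. By (20),

$$\mathbb EJ_\theta(w;\tilde\xi)\le(1-s)n\Psi_++O(\eta+\Lambda^{-1/72})n+o(n).$$

Regularity of $n'$ and Lemma 3, applied with $\kappa_{j-1}$, give $\Psi_+\le\mathbb EF_n(\xi)/n+2\varepsilon+o(1)$. Choose $\varepsilon$, then $\eta$, then $\Lambda$, so that the total error is below $\gamma n$ for large $d$. The bound on $\|Xw\|_\infty$ follows from (19). ∎

## D Proof of Corollary 1

We follow the argument of Litvak et al. (2005). Let $K(\lambda,t)=\inf_{\lambda'}\{\|\lambda'\|_1+t\|\lambda-\lambda'\|_2\}$. Montgomery-Smith (1990) shows that, for independent uniform signs $\varsigma_i$ and an absolute constant $C_0$,

$$\Pr\Big(\sum_i\lambda_i\varsigma_i\ge K(\lambda,t)/C_0\Big)\ge e^{-C_0t^2}/C_0 .$$

Take $t^2=cD/(2C_0)$, and condition on the unperturbed points. The perturbed columns of $X$ are then independent, and their random parts are symmetric. For a fixed $\lambda\in\mathbb R^N$, it follows that

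$$\Pr\big(\|X^\top\lambda\|_\infty<\rho K(\lambda,t)/C_0\big)\le\exp\big(-d^{1-c/2}/(2C_0)\big).$$

Both norms of $\lambda$ are $\sqrt N$-Lipschitz, and $K(\lambda,t)\ge\|\lambda\|_2$ for $t\ge1$. Take a union bound over a $1/d$-net of the unit sphere, which has $\exp(O(ND))$ points. With probability at least $1-1/N$, we get $\|X^\top\lambda\|_\infty\ge\rho K(\lambda,t)/(2C_0)$ for all $\lambda$. The dual norm of $K(\cdot,t)$ is $\max(\|y\|_\infty,\|y\|_2/t)$, so duality gives the quotient property. ∎
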